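# Approximability of coalition structure generation in threshold games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a threshold network flow game, the $n$ players are the arcs of a directed network, and a coalition wins if it can carry $q$ units of flow. Aziz and de Keijzer showed that optimal coalition structures for these games are NP-hard to approximate within any factor below 2. We determine the best asymptotic ratio for every fixed integer threshold $q$ and every fixed finite set $\Gamma$ of positive integer capacities. Unless $\mathsf P=\mathsf{NP}$, it is exactly $\lceil q/\min\Gamma\rceil/\lceil q/\max\Gamma\rceil$, even on acyclic networks. When the threshold is part of the input, we rule out ratio $n^{1/6-\varepsilon}$ unless $\mathsf P=\mathsf{NP}$ and ratio $n^{1/5-\varepsilon}$ unless $\mathsf{NP}=\mathsf{ZPP}$, and we give an $O(\sqrt n)$-approximation. The factor 2 was also known as a lower bound for threshold matching games and threshold graph games. We show that it is tight for the former. For the latter we raise it to $2^{(\log n)^{1-\varepsilon}}$, assuming the Almost-Exponential Time Hypothesis.

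## 1 Introduction

Agents often cooperate on tasks that succeed only when the team's joint output reaches a given level. Threshold games model this situation: a coalition has value 1 if its value in an underlying game is at least $q$, and value 0 otherwise. The *coalition structure generation problem*, OptCS, then asks for as many disjoint winning coalitions as possible. In a network, for instance, it asks how many customers can each be given their own links with total bandwidth $q$ between two sites.

Aziz and de Keijzer [1] proved that the best polynomial-time ratio for OptCS in weighted voting games is 2, unless $\mathsf P=\mathsf{NP}$. They carried the lower bound over to the threshold versions of network flow games, matching games and graph games [1, Section 5], but gave no algorithms for these three classes. We ask how far this lower bound can be raised.

For flow games, the closest other result is due to Bang-Jensen and Bessy [3]. They showed that it is NP-complete to decide whether a network with capacities 1 and 2 has two arc-disjoint flows of value 2. This again gives the factor 2, and we know of no larger published bound. Stronger bounds are known for related problems, including finding one cheapest winning coalition [7], routing arc-disjoint paths between prescribed pairs [10, 4], packing directed Steiner trees [5], and single-sink unsplittable flow [12]. The packing results do not transfer directly. A coalition in a flow game has no terminals of its own, it may split its flow freely, and several losing coalitions can be merged into a winning one.

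For unweighted threshold graph games, Gaikwad, Pokorný and Valla [9] study the parameterized complexity of the exact problem. Chuzhoy et al. [6] relate similar partitioning problems to Densest $k$-Subgraph.

**Contribution.** Our main result classifies threshold flow games with a fixed integer threshold $q$ and a fixed finite set $\Gamma$ of positive integer capacities. An algorithm that simply bundles arc-disjoint paths has asymptotic ratio
$$\rho(q,\Gamma)=\frac{\lceil q/\min\Gamma\rceil}{\lceil q/\max\Gamma\rceil}.$$
We prove that any improvement is NP-hard, even on acyclic networks. For capacities $1$ and $q$ the best ratio is therefore $q$, and it is attained by ignoring the capacities. In contrast, weighted voting games with a fixed set of weights can be solved exactly in polynomial time [1].

The same construction gives polynomial lower bounds when $q$ is part of the input: $n^{1/6-\varepsilon}$ unless $\mathsf P=\mathsf{NP}$, and $n^{1/5-\varepsilon}$ unless $\mathsf{NP}=\mathsf{ZPP}$. The bundling algorithm has ratio $O(\sqrt n)$. We do not determine the optimal exponent.

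Finally, we show that threshold matching games have a 2-approximation, whereas threshold graph games have no $2^{(\log n)^{1-\varepsilon}}$-approximation under the Almost-Exponential Time Hypothesis.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$. Logarithms have base 2.

### 2.1 Coalitional game classes

**Definition 1 (Threshold game).** Let $N$ be a set of $n$ players, let $v:2^N\to\mathbb R$ be monotonic with $v(\varnothing)=0$, and let $q>0$. In the *threshold game* of $v$, a coalition $C\subseteq N$ is *winning* if $v(C)\ge q$ and *losing* otherwise.

**Definition 2 (Threshold network flow game [2]).** In the class T-NFG, the players are the arcs of a directed network with positive capacities, a source $s$ and a sink $t$. Here $v(C)$ is the maximum value of an $s$–$t$ flow that uses only arcs of $C$.

Flows on disjoint arc sets can be added, so $v(C\cup C')\ge v(C)+v(C')$ for disjoint $C$ and $C'$. If $q$ and the capacities are integers, then every winning coalition contains a list of $q$ paths from $s$ to $t$, repetitions allowed, such that an arc of capacity $c$ lies on at most $c$ of them. We call such a list a *certificate*.

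**Definition 3 (Threshold matching and graph games [1]).** The players are the vertices of an undirected graph with positive edge weights. In T-Matching, $v(C)$ is the maximum weight of a matching inside $C$. In T-GG$^+$, it is the total weight of the edges inside $C$.

### 2.2 Problem definition

**Definition 4 (OptCS).** A *coalition structure* is a partition of $N$. Its *welfare* in a threshold game is its number of winning coalitions. OptCS asks for a coalition structure of maximum welfare, and this maximum is denoted by $\mathrm{OPT}$.

An algorithm has *ratio* $\alpha\ge1$ if it always attains welfare at least $\mathrm{OPT}/\alpha$. It has *asymptotic ratio* $\alpha$ if it always attains at least $\mathrm{OPT}/\alpha-O(1)$. By monotonicity, it suffices to find disjoint winning coalitions.

Our reductions for flow games start from the following problem.

**Definition 5 (Linkage instance).** A *linkage instance* $D$ is a digraph with terminal pairs $(s_1,t_1),\dots,(s_h,t_h)$. We write $\operatorname{link}(D)$ for the maximum number of pairs that can be joined by pairwise arc-disjoint paths.

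We use two published results.

**Fact 1 (Fortune, Hopcroft and Wyllie [8]).** For instances with two pairs, it is NP-complete to decide whether $\operatorname{link}(D)=2$.

**Fact 2 (Chalermsook, Laekhanukit and Nanongkai [4, Theorem 1.3]).** For every $\varepsilon>0$, given an acyclic instance with $\nu$ vertices and $k$ pairs, it is NP-hard to distinguish $\operatorname{link}(D)\ge k\nu^{-\varepsilon}$ from $\operatorname{link}(D)\le k\nu^{-1/2+\varepsilon}$. The instances have size polynomial in $\nu$.

## 3 Flow games with fixed capacities

### 3.1 A general algorithm

The *bundling algorithm* tries each capacity $\gamma$ that occurs in the network. It computes a maximum family of arc-disjoint $s$–$t$ paths among the arcs of capacity at least $\gamma$, and forms as many groups of $\lceil q/\gamma\rceil$ paths as possible. Each group is a winning coalition. The algorithm returns the best of these solutions and the grand coalition.

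**Theorem 1.** *The bundling algorithm runs in polynomial time and has the following guarantees for OptCS(T-NFG).*

1. *If all capacities lie in $\Gamma$, it attains welfare at least $\lfloor \mathrm{OPT}/\rho(q,\Gamma)\rfloor$.*
2. *On arbitrary networks it has ratio $\sqrt{8n}$.*

*Proof.* The algorithm needs $O(n)$ maximum flow computations. Let $z$ be its welfare and let $k=\mathrm{OPT}$. We may assume $k\ge1$, so that $z\ge1$.

(1) Every $s$–$t$ cut contains at least $\lceil q/\max\Gamma\rceil$ arcs of each winning coalition. By Menger's theorem, the network has $k\lceil q/\max\Gamma\rceil$ arc-disjoint $s$–$t$ paths. For the smallest $\gamma$, the groups have size at most $\lceil q/\min\Gamma\rceil$. The bound follows.

(2) Let $\ell=\lfloor 2n/k\rfloor$. At least $k/2$ winning coalitions of an optimal structure have at most $\ell$ arcs. Each of them contains an $s$–$t$ path whose capacities are all at least $q/\ell$, since otherwise it would have a cut of capacity less than $q$. Considering the smallest capacity $\gamma\ge q/\ell$, we get
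$$z\ \ge\ \max\left\{1,\left\lfloor \frac{k}{2\ell}\right\rfloor\right\}\ \ge\ \frac{k}{4\ell}\ \ge\ \frac{k^2}{8n}.$$
Hence $k\le\sqrt{8nz}\le z\sqrt{8n}$. ∎

### 3.2 Difficulty of linking all pairs

To show that the first guarantee is optimal, we need linkage instances in which either all pairs or very few can be joined. The first lemma is the construction of Guruswami et al. [10]. We include a proof for completeness.

**Lemma 1 ([10]).** *Given a two-pair instance $H$ with $\mu\ge1$ arcs and an integer $h\ge2$, one can construct in time polynomial in $h$ and the size of $H$ an instance $D$ with $h$ pairs and $O(h^2\mu)$ arcs such that $\operatorname{link}(D)=h$ if $\operatorname{link}(H)=2$, and $\operatorname{link}(D)\le1$ otherwise.*

*Proof.* Take a sequence of $\binom h2$ adjacent transpositions that reverses the order of $h$ *tracks*. Initially, track $r$ ends at a new vertex $s_r$. For each transposition $(r,r+1)$ in turn, add a copy of $H$, and add arcs from the current ends of tracks $r$ and $r+1$ to its first and second source, respectively. Its first sink becomes the end of track $r+1$, and its second sink becomes the end of track $r$. Finally, add an arc from the end of each track $r$ to a new vertex $t_{h+1-r}$.

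If $\operatorname{link}(H)=2$, using the two paths in every copy joins all $h$ pairs.

Conversely, take arc-disjoint paths for two different pairs. At every stage they occupy different tracks, and their initial and final orders are opposite. Their order can change only if they enter the same copy of $H$ and exchange tracks there. This implies $\operatorname{link}(H)=2$. ∎

For acyclic instances, we apply standard pairwise independent sampling to Fact 2.

**Lemma 2.** *There is a constant $\beta\in(0,1)$ for which the following is NP-hard. Given an acyclic instance $D$ with $h$ pairs and size at most $h^{1/\beta}$, distinguish $\operatorname{link}(D)=h$ from $\operatorname{link}(D)\le h^{1-\beta}$.*

*Proof.* Let $H$ be an instance from Fact 2 with $\varepsilon=1/8$. We may assume that $\nu$ is large. We may also assume $k\ge\nu^{3/8}$, since otherwise a reachability test separates the two cases. Choose a prime $p\in[k,2k]$, and add pairs of isolated vertices so that the pairs of $H$ are indexed by $\mathbb F_p$. Put $c=\lceil\nu^{1/4}\rceil\le p$.

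The instance $D$ has $h=p^2$ new terminal pairs, indexed by $(y,z)\in\mathbb F_p^2$. It contains a copy $H_{i,z}$ of $H$ for every $i\in[c]$ and $z\in\mathbb F_p$. For each $i$, the new source $(y,z)$ has an arc to source $y+iz$ of $H_{i,z}$, and sink $y+iz$ of that copy has an arc to the new sink $(y,z)$. We also add $\lfloor2\nu^{-1/8}h\rfloor$ vertex-disjoint *spare arcs*. Every new source has an arc to the tail of each spare arc, and the head of each spare arc has an arc to every new sink. The resulting digraph is acyclic.

Suppose that a set $S$ of at least $k\nu^{-1/8}$ pairs can be linked in $H$. For uniformly random $(y,z)$, the $c$ values $y+iz$ are uniform and pairwise independent. By Chebyshev's inequality, all of them miss $S$ with probability at most $p/(c|S|)\le2\nu^{-1/8}$. Route the pairs for which this happens over distinct spare arcs. Route every other pair through a copy $H_{i,z}$ with $y+iz\in S$, using a fixed linkage of $S$. Distinct pairs routed through the same copy use distinct members of $S$. Thus $\operatorname{link}(D)=h$.

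Suppose instead that $\operatorname{link}(H)\le k\nu^{-3/8}$. A path joining a new pair either uses a spare arc or joins the corresponding pair in one copy. Therefore
$$\operatorname{link}(D)\le cp\cdot k\nu^{-3/8}+2\nu^{-1/8}h\le4\nu^{-1/8}h.$$
Since $\nu^{3/4}\le h\le\nu^{O(1)}$ and $D$ has size $\nu^{O(1)}$, a sufficiently small $\beta$ works. ∎

In Lemma 2 we may assume that $h$ exceeds any given constant, because the remaining instances have bounded size.

### 3.3 From linkages to flow games

We now build networks from *wires*. A wire is a sequence of high-capacity arcs. Between two consecutive arcs of a wire, the flow has to spread over several copies of $D$, each of which is shared with other wires.

**Definition 6 (Frame).** A *frame* of depth $d$, width $u$ and block size $h$ consists of a set $W$ of $K$ wires and, for each $(j,i)\in[d]\times[u]$, a partition $P_{j,i}$ of $W$ into ordered blocks of size $h$.

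**Definition 7 (Network of a frame).** Given a frame, a linkage instance $D$ with $h$ pairs, and capacities $a<b$, we construct the following network.

- For each wire $w$ and each *level* $j\in\{0,\dots,d\}$, there is a *heavy arc* $e_{j,w}$ of capacity $b$. The heavy arcs of level $0$ have tail $s$, and those of level $d$ have head $t$. All their other endpoints are distinct.
- For each $(j,i)$ and each block $(w_1,\dots,w_h)$ of $P_{j,i}$, there is a new copy of $D$. For each $r\in[h]$, an *entry arc* leads from the head of $e_{j-1,w_r}$ to the vertex $s_r$ of this copy, and an *exit arc* leads from its vertex $t_r$ to the tail of $e_{j,w_r}$.
- All arcs other than the heavy arcs have capacity $a$.

The network is acyclic if $D$ is. A *passage* consists of an entry arc, a path inside the copy, and an exit arc. It leads from one wire of a block to another or to the same one, and in the latter case we call it *straight*. Every $s$–$t$ path uses exactly one heavy arc on each level, with passages in between.

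**Lemma 3.** *The network of a frame has the following properties.*

1. *If $\operatorname{link}(D)=h$, there are $K$ disjoint coalitions, each with flow value at least $\min\{b,ua\}$.*
2. *If $\operatorname{link}(D)\le\sigma h$, every family of pairwise arc-disjoint straight passages has at most $\sigma duK$ members.*

*Proof.* (1) Fix a linkage of all pairs in every copy. The coalition for $w$ receives the heavy arcs of $w$ and, between each two consecutive levels, the $u$ straight passages of $w$ given by these linkages.

(2) Arc-disjoint straight passages through one copy have different entry arcs, so they join different pairs of $D$. There are $duK/h$ copies, and each contributes at most $\sigma h$ passages. ∎

### 3.4 Optimality of the algorithm

We choose a frame in which two paths that separate never meet again, unless they use straight passages. A winning coalition without straight passages then gains almost nothing from the high capacity of the heavy arcs.

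**Theorem 2.** *Fix a positive integer $q$ and a finite set $\Gamma$ of positive integers with $\rho=\rho(q,\Gamma)>1$, and let $0<\varepsilon<\rho-1$. Given an integer $k$ and an acyclic T-NFG with threshold $q$ and capacities in $\Gamma$, it is NP-hard to distinguish*
$$\mathrm{OPT}\ge k\qquad\text{from}\qquad \mathrm{OPT}\le(1+\varepsilon)\,k/\rho .$$
*This remains true if $k$ is required to exceed any given constant.*

*Proof.* Put
$$a=\min\Gamma,\quad b=\max\Gamma,\quad A=\lceil q/a\rceil,\quad B=\lceil q/b\rceil,\quad u=\lceil b/a\rceil,$$
so that $\rho=A/B$. Choose a constant $d>\binom q2$ with $d/\bigl(d-\binom q2\bigr)\le1+\varepsilon/2$. Let $D$ be an instance from Lemma 2, with $h$ so large that $\sigma=h^{-\beta}$ satisfies $\sigma\le\varepsilon/(2Adu)$.

The set of wires is
$$W=[B]\times[h]^{[d]\times[u]}.$$
Two wires lie in the same block of $P_{j,i}$ if they agree everywhere except possibly in coordinate $(j,i)$. Each block is ordered by that coordinate. Let $k=h^{du}$, so that $K=Bk$. Since $d$ and $u$ are constants, the network of this frame can be built in polynomial time.

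Suppose that $\operatorname{link}(D)=h$. Lemma 3 gives $K$ disjoint coalitions with flow value at least $b$. Any $B$ of them together are winning, so $\mathrm{OPT}\ge k$.

Now suppose that $\operatorname{link}(D)\le\sigma h$, and consider any coalition structure. By Lemma 3, the number of its coalitions that contain a straight passage is at most
$$\sigma duK\le\frac{\varepsilon K}{2A}. \tag{1}$$

Let $C$ be a winning coalition that contains no straight passage, and fix a certificate for $C$. For $j\in[d]$, say that two paths of the certificate *split at level $j-1$* if they use the same heavy arc on that level and then take different entry arcs.

*Two paths split at most once.* Suppose that they split at level $j-1$. Then they enter copies belonging to $P_{j,i}$ and $P_{j,i'}$ for some $i\ne i'$. The passage of the first path is not straight, so it changes coordinate $(j,i)$ of the wire. The passage of the second path leaves that coordinate unchanged. Later passages change only coordinates $(j',i'')$ with $j'>j$. Hence the two paths are on different wires on all levels $j,\dots,d$ and cannot split again.

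*If $C$ has fewer than $A$ heavy arcs on a level below $d$, then two paths split at that level.* Indeed, $(A-1)a<q$, so one of these heavy arcs lies on more than $a$ paths of the certificate. An entry arc lies on at most $a$ paths, so these paths cannot all take the same entry arc.

The certificate has $\binom q2$ pairs of paths. Thus $C$ has at least $A$ heavy arcs on all but at most $\binom q2$ of the levels $0,\dots,d-1$. These levels contain $dK$ heavy arcs in total. The number of winning coalitions without a straight passage is therefore at most
$$\frac{dK}{A\left(d-\binom q2\right)}\le\left(1+\frac\varepsilon2\right)\frac KA. \tag{2}$$
Adding (1) and (2) gives $\mathrm{OPT}\le(1+\varepsilon)K/A=(1+\varepsilon)k/\rho$. The last assertion of the theorem holds because $k\ge h$. ∎

**Corollary 1.** *Assume $\mathsf P\ne\mathsf{NP}$, and fix a positive integer threshold $q$ and a finite set $\Gamma$ of positive integer capacities. The best asymptotic ratio achievable in polynomial time for OptCS(T-NFG) is exactly $\rho(q,\Gamma)$. The problem is solvable exactly in polynomial time if and only if $\rho(q,\Gamma)=1$. Both statements also hold for acyclic networks.*

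*Proof.* Theorem 1 gives asymptotic ratio $\rho$, and an optimal solution when $\rho=1$. For $1\le\alpha<\rho$, choose $\varepsilon>0$ with $(1+\varepsilon)/\rho<1/\alpha$. For large $k$, an algorithm of asymptotic ratio $\alpha$ would separate the two cases of Theorem 2. ∎

## 4 Flow games with an unbounded threshold

The frame in Theorem 2 has size exponential in $q$. To obtain a gap polynomial in $n$, we use smaller frames of depth 1. We write $P_i$ for $P_{1,i}$.

**Definition 8 (Sparse frame).** For $X\subseteq W$, a pair $(w,i)\in X\times[u]$ is *crowded* if the block of $P_i$ that contains $w$ also contains another member of $X$. A frame of depth 1 is *$x$-sparse* if every set $X$ with $|X|\le x$ has at most $u/2$ crowded pairs.

**Lemma 4.** *Consider the network of an $x$-sparse frame with $a=1$ and $b=q=u$. If $\operatorname{link}(D)=h$, then $\mathrm{OPT}\ge K$. If $\operatorname{link}(D)\le\sigma h$, then $\mathrm{OPT}\le2K/x+2\sigma K$.*

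*Proof.* The first statement follows from Lemma 3. For the second, fix a coalition structure. For a winning coalition $C$, let $X_C$ be the set of wires that have a heavy arc in $C$. There are $2K$ heavy arcs, so at most $2K/x$ coalitions have $|X_C|>x$.

Suppose that $|X_C|\le x$. A certificate for $C$ has $u$ passages, which are arc-disjoint because $a=1$. If a passage from $w$ through a block of $P_i$ is not straight, then $(w,i)$ is crowded for $X_C$. Different passages have different entry arcs, and hence give different pairs $(w,i)$. So at least $u/2$ of the passages are straight. By Lemma 3, there are at most $\sigma uK/(u/2)=2\sigma K$ such coalitions. ∎

Sparse frames can be obtained from affine lines, or by the usual counting argument for expanders.

**Lemma 5.** *For every block size $h\ge2$, one can construct in time polynomial in $h$:*

1. *an $(h/2)$-sparse frame with $K=O(h^3)$ and $u=O(h^2)$;*
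2. *a random frame with $K=O(h^3)$ and $u=O(h\log h)$ that is $h$-sparse with probability at least $1/2$.*

*Proof.* (1) Choose a prime $p\in[h,2h]$, and put $W=[h]\times\mathbb F_p^2$ and $u=p^2$. For $z\in\mathbb F_p^2$, the partition $P_z$ has the blocks
$$\{(r,\,y+rz):r\in[h]\},\qquad y\in\mathbb F_p^2.$$
Two distinct wires share a block in at most one partition. A set of at most $h/2$ wires therefore has at most $h^2/4\le u/2$ crowded pairs.

(2) Put $K=64h^3$ and $u=4h\lceil\log K\rceil$. Obtain each $P_i$ independently by cutting a uniformly random ordering of $W$ into consecutive blocks. Enlarging $X$ cannot reduce its number of crowded pairs, so it suffices to consider sets with $|X|=h$.

Fix such a set. In each partition, reveal the positions of its members one at a time. Call a step a *collision* if the member lands in a block that contains an earlier member. Given all previous steps, a collision has probability at most $h^2/(K-h)\le1/(63h)$.

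A block with $r\ge2$ members of $X$ accounts for $r$ crowded pairs and $r-1\ge r/2$ collisions. So if $X$ has more than $u/2$ crowded pairs, then at least $u/4$ of the $hu$ steps are collisions. This has probability at most
$$\binom{hu}{u/4}(63h)^{-u/4}\le\left(\frac{4e}{63}\right)^{u/4}\le4^{-u/4}\le K^{-2h}.$$
There are at most $K^h$ sets $X$, so the frame fails to be $h$-sparse with probability at most $K^{-h}<1/2$. ∎

**Theorem 3.** *The following statements hold for OptCS(T-NFG), even if every capacity is $1$ or $q$.*

1. *Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm has ratio $n^{1/6-\varepsilon}$, for any $\varepsilon>0$.*
2. *Unless $\mathsf{NP}=\mathsf{ZPP}$, no polynomial-time algorithm has ratio $n^{1/5-\varepsilon}$, for any $\varepsilon>0$.*
3. *There is a constant $\delta>0$ such that, unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm has ratio $n^\delta$ on acyclic networks.*

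*Proof.* For (1) and (2), we may assume $\varepsilon<1/6$. Take a two-pair instance $H$ with $\mu$ arcs, where $\mu$ is large. Apply Lemma 1 with $h=\mu^{\lceil1/\varepsilon\rceil}$. The resulting instance $D$ has $O(h^{2+\varepsilon})$ arcs, and Lemma 4 applies with $\sigma=1/h$. The network contains $uK/h$ copies of $D$.

(1) With the first frame of Lemma 5, we have $n=O(h^{6+\varepsilon})$. If $\operatorname{link}(H)=2$ then $\mathrm{OPT}\ge K$, and otherwise $\mathrm{OPT}\le6K/h$. Since $n^{1/6-\varepsilon}=o(h)$, an algorithm with this ratio would decide the problem in Fact 1.

(2) With the second frame, we have $n=O(h^{5+\varepsilon}\log h)$, so $n^{1/5-\varepsilon}=o(h)$. Run the supposed algorithm and accept if its welfare exceeds $4K/h$. If $\operatorname{link}(H)=2$, we always accept, because the bound $\mathrm{OPT}\ge K$ does not need sparsity. Otherwise we reject whenever the frame is $h$-sparse. Thus $\mathsf{NP}\subseteq\mathsf{coRP}$, which implies $\mathsf{NP}=\mathsf{ZPP}$.

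(3) Use the first frame with an instance from Lemma 2. The network is acyclic and has $n=O(h^{4+1/\beta})$ arcs. Lemma 4 gives either $\mathrm{OPT}\ge K$ or $\mathrm{OPT}\le4K/h+2h^{-\beta}K\le6h^{-\beta}K$. Any positive $\delta<\beta/(4+1/\beta)$ works. ∎

## 5 Other games on graphs

For matching games, the lower bound of [1] cannot be improved. Their greedy algorithm for weighted voting games can be applied after one matching computation.

**Proposition 1.** *OptCS(T-Matching) has a polynomial-time algorithm with ratio 2.*

*Proof.* Replace every weight above $q$ by $q$. This does not change which coalitions win. A maximum weight matching now has weight at least $q\cdot\mathrm{OPT}$. Scan its edges, and close a group as soon as its weight reaches $q$. The endpoints of each closed group form a winning coalition.

Suppose that $z$ groups are closed. Each weighs less than $2q$, and the remaining edges weigh less than $q$ in total. Hence $q\cdot\mathrm{OPT}<(2z+1)q$, and so $\mathrm{OPT}\le2z$. ∎

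For graph games we need a stronger assumption. The *Almost-Exponential Time Hypothesis* (Almost-ETH) states that, for every $\gamma>0$, 3SAT on $m$ variables cannot be decided in time $O(2^{m^{1-\gamma}})$.

**Fact 3 (Manurangsi [11, Theorem 1]).** Assume Almost-ETH and let $\varepsilon\in(0,1)$. Given a graph $H$ on $\nu$ vertices and an integer $k\le\nu$, no polynomial-time algorithm distinguishes the case that $H$ has a $k$-clique from the case that every $k$ vertices span at most $2^{-(\log\nu)^{1-\varepsilon}}\binom k2$ edges.

We overlay many copies of $H$, so that one clique yields many disjoint winning coalitions. Chuzhoy et al. [6] use this idea for related problems, in a randomized quasi-polynomial reduction. Placing the copies on the lines underlying Wenger's graphs [13] makes our reduction deterministic and polynomial.

**Theorem 4.** *Assume Almost-ETH and let $\varepsilon\in(0,1)$. No polynomial-time algorithm for OptCS(T-GG$^+$) has ratio $2^{(\log n)^{1-\varepsilon}}$, even if all edge weights are 1.*

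*Proof.* Take $(H,k)$ from Fact 3 with parameter $\varepsilon/2$ and large $\nu$, and put $\delta=2^{-(\log\nu)^{1-\varepsilon/2}}$. We may assume $\delta k^2\ge1$, since otherwise $H$ has no edges in the second case. In particular, $k\ge4$. Choose a prime $p\in[4\nu,8\nu]$ and add isolated vertices so that $V(H)=\mathbb F_p$. Let $r=\lfloor p/(4k)\rfloor\ge p/(8k)$.

The players are the $n=p^4$ points of $\mathbb F_p^4$. For $i\in[r]$, define
$$z_i=(1,i,i^2,i^3),\qquad \phi_i(w)=(1-i)w_1+w_2 .$$
By a *line* we mean an affine line with one of the directions $z_i$. Since $\phi_i(z_i)=1$, the map $\phi_i$ is a bijection from each line of direction $z_i$ to $V(H)$. Use it to place a copy of $H$ on that line. The game is played on the union of these copies, with threshold $q=\binom{\lceil k/2\rceil}{2}\ge k^2/16$.

Suppose that $H$ has a $k$-clique $S$. Each set $T_i=\phi_i^{-1}(S)$ is a disjoint union of $p^3$ cliques of size $k$. The forms $\phi_i$ are pairwise linearly independent, so $|T_i\cap T_j|=(k/p)|T_i|$ for $i\ne j$. Hence at most a quarter of $T_i$ lies in other sets $T_j$. It follows that at least half of its cliques have at least $k/2$ vertices that lie in no other $T_j$. These vertex sets are disjoint winning coalitions, so
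$$\mathrm{OPT}\ge\frac{rp^3}{2}\ge\frac{n}{16k}. \tag{3}$$

Now suppose that every $k$ vertices of $H$ span at most $\delta\binom k2$ edges. We bound the number of edges inside a set $X$ of $x\ge k$ players. Call a line *rich* if it contains more than $2\sqrt x$ points of $X$.

Two lines share at most one point. So $m=\lceil\sqrt x\rceil$ rich lines would cover more than $2m\sqrt x-\binom m2>x$ points of $X$. There are therefore fewer than $\sqrt x$ rich lines, and the sizes of their intersections with $X$ sum to at most $x+x/2\le2x$. A set of $y\le x$ vertices of $H$ spans at most $y^2/2$ edges. It also spans at most $\delta x^2/2$ edges, by averaging over its $k$-subsets or by extending it to a $k$-set. Taking the geometric mean, it spans at most $\sqrt\delta\,xy/2$ edges. Thus the rich lines contribute at most $\sqrt\delta\,x^2$ edges.

Consider the graph on $X$ formed by the edges on the other lines. Any set of at most four directions $z_i$ is linearly independent. Hence a nonzero vector can be written in at most one way as a combination of at most two directions. Consequently, two points on a common line have all their common neighbours on that line, and any other two points have at most two common neighbours. In this graph, any two vertices therefore have at most $2\sqrt x$ common neighbours. This gives
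$$\sum_{w\in X}\deg(w)^2\le2x^{5/2}+x^2\le3x^{5/2}.$$
By the Cauchy–Schwarz inequality, the graph has at most $x^{7/4}\le k^{-1/4}x^2\le\delta^{1/8}x^2$ edges.

Altogether, $X$ spans at most $2\delta^{1/8}x^2$ edges. Since $\delta$ is small, coalitions of at most $k$ players are losing, and every winning coalition has at least $k\delta^{-1/16}/6$ players. Hence
$$\mathrm{OPT}\le\frac{6\delta^{1/16}n}{k}. \tag{4}$$
The gap between (3) and (4) is $\delta^{-1/16}/96$. As $n\le(8\nu)^4$, it exceeds $2^{(\log n)^{1-\varepsilon}}$ for large $\nu$. ∎

## 6 Conclusions

| Game class | Polynomial-time ratio | Ratio ruled out | Assumption |
|---|---|---|---|
| T-NFG, fixed integer $q$ and $\Gamma$ | $\rho(q,\Gamma)$, asymptotic (Th. 1) | below $\rho(q,\Gamma)$, even if acyclic (Th. 2) | $\mathsf P\ne\mathsf{NP}$ |
| T-NFG | $\sqrt{8n}$ (Th. 1) | $n^{1/6-\varepsilon}$ (Th. 3) | $\mathsf P\ne\mathsf{NP}$ |
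| T-NFG | $\sqrt{8n}$ (Th. 1) | $n^{1/5-\varepsilon}$ (Th. 3) | $\mathsf{NP}\ne\mathsf{ZPP}$ |
| T-NFG, acyclic | $\sqrt{8n}$ (Th. 1) | $n^\delta$ for some $\delta>0$ (Th. 3) | $\mathsf P\ne\mathsf{NP}$ |
| T-Matching | $2$ (Prop. 1) | below $2$ [1] | $\mathsf P\ne\mathsf{NP}$ |
| T-GG$^+$ | not studied here | $2^{(\log n)^{1-\varepsilon}}$ (Th. 4) | Almost-ETH |

*Table 1. Approximability of OptCS in threshold games.*

The three threshold classes inherit the same lower bound from weighted voting games, but under the assumptions in Table 1 that bound is tight only for matching games. For flow games with a fixed integer threshold and fixed integer capacities, counting arc-disjoint paths is asymptotically the best that a polynomial-time algorithm can do, unless $\mathsf P=\mathsf{NP}$.

For general flow games, the optimal exponent remains open between $1/5$ and $1/2$. Our reductions for flow games also rely on the directions of the arcs, and we do not know whether $\rho(q,\Gamma)$ is optimal on undirected networks.

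## References

1. H. Aziz and B. de Keijzer. Complexity of coalition structure generation. *AAMAS*, 2011. arXiv:1101.1007.
2. Y. Bachrach and J. S. Rosenschein. Power in threshold network flow games. *Autonomous Agents and Multi-Agent Systems* 18, 2009.
3. J. Bang-Jensen and S. Bessy. (Arc-)disjoint flows in networks. *Theoretical Computer Science* 526, 2014.
4. P. Chalermsook, B. Laekhanukit and D. Nanongkai. Pre-reduction graph products: Hardnesses of properly learning DFAs and approximating EDP on DAGs. *FOCS*, 2014. arXiv:1408.0828.
5. J. Cheriyan and M. R. Salavatipour. Hardness and approximation results for packing Steiner trees. *Algorithmica* 45, 2006.
6. J. Chuzhoy, M. Dalirrooyfard, V. Grinberg and Z. Tan. A new conjecture on hardness of low-degree 2-CSP's with implications to hardness of Densest $k$-Subgraph and other problems. arXiv:2211.05906, 2022.
7. G. Even, G. Kortsarz and W. Slany. On network design problems: Fixed cost flows and the covering Steiner problem. *ACM Transactions on Algorithms* 1, 2005.
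8. S. Fortune, J. Hopcroft and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science* 10, 1980.
9. A. Gaikwad, J. Pokorný and T. Valla. Parameterized complexity of edge-constrained graph partitioning. arXiv:2608.28767, 2026.
10. V. Guruswami, S. Khanna, R. Rajaraman, F. B. Shepherd and M. Yannakakis. Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems. *Journal of Computer and System Sciences* 67, 2003.
11. P. Manurangsi. Almost-polynomial ratio Almost-ETH-hardness of approximating Densest $k$-Subgraph. arXiv:1611.05991, version of October 2026.
12. F. B. Shepherd and A. Vetta. The inapproximability of maximum single-sink unsplittable, priority and confluent flow problems. arXiv:1504.00627, 2015.
13. R. Wenger. Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s. *Journal of Combinatorial Theory, Series B* 52, 1991.
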